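# ON STRONG CONVERGENCE IN OPTIMIZATION WITH UNKNOWN APPROXIMATION ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded or coercive convex problems in a reflexive space, approximated in the Mosco and pointwise sense, Lepp obtained convergence of optimal values and weak convergence of a subsequence of solutions without a stabilizer. We determine what can be added to this when the approximation errors are unknown. After an equivalent renorming, the Tikhonov parameter can be chosen from the approximate problems seen so far in such a way that Lepp's conclusions persist and a subsequence converges in norm to the solution of least norm. Among deterministic methods that preserve the weak conclusion, this result is best possible in two respects: the set of indices of the subsequence cannot be enlarged in general, and the past cannot be discarded on a fixed schedule. For uniform perturbations on a bounded set, the error bound of the residual method is recovered infinitely often with a delay of one step, and this delay cannot be removed.

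**Key words:** extremum problems, Mosco convergence, regularization, Bakushinskii veto, lower bounds.

## 1. INTRODUCTION

Throughout, $X$ is a real reflexive Banach space. A *problem* is a pair $P=(f,K)$, where $f:X\to R$ is continuous and convex and $K\subset X$ is nonempty, closed and convex. We look for a point of the solution set $S$ of

$$\inf_x\{f(x)\mid x\in K\}=f^*, \tag{1}$$

but we are given only, one after another, the approximate problems $P_n=(f_n,K_n)$:

$$\inf_x\{f_n(x)\mid x\in K_n\}=f_n^*,\qquad n\in N=\{1,2,\dots\}. \tag{2}$$

Nothing is known about the speed at which $P_n$ approaches $P$.

Lepp [1] showed that, under suitable convergence and coercivity conditions, $f_n^*\to f^*$ and the weak limit points of solutions of (2) solve (1). No regularization is needed for this. Can regularization, or any other treatment of the same data, give convergence in norm?

The classical theory suggests that it cannot. The Tikhonov parameter has to be coordinated with the error of the data. By the veto of Bakushinskii [2] (see also [3]), a method that sees one set of data, but not its error, cannot converge for an ill-posed problem under all perturbations. The usual ways around the veto assume something about the perturbations: an approximately known level [4], structural restrictions [5, 6], or independent unbiased measurements [7].

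We show that for a subsequence no such assumption is needed, provided the method remembers the earlier problems. We then find the limits of this improvement.

* A choice of the Tikhonov parameter based on $P_1,\dots,P_n$ keeps Lepp's conclusions and gives norm convergence along infinitely many blocks of any prescribed partition of $N$ into finite intervals (Theorem 1). The stabilizer is the square of a suitable equivalent norm.
* On a bounded or coercive ill-posed problem, no method that keeps Lepp's weak conclusion can guarantee more than such blocks. Outside them its worst error is at least that of unregularized solutions under uniform perturbations (Theorem 2).
* If such a method uses only $P_{m(n)},\dots,P_n$, where $m(n)\to\infty$, and the solution of that problem is unique, it cannot guarantee even a norm convergent subsequence (Theorem 3).
* For uniform perturbations on a fixed bounded set, we attain infinitely often, up to a factor $1+o(1)$, the bound that the residual method would give if it knew the error of $P_{n-1}$. With $P_n$ in place of $P_{n-1}$ this is impossible (Theorems 4 and 5).

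The main tool is Proposition 2. It estimates the error of an arbitrary convergent sequence from both sides at infinitely many indices. All methods are deterministic and may solve convex problems exactly. We do not consider their computational cost.

## 2. NORM CONVERGENCE OF A SUBSEQUENCE

**Definition 1.** *The sequence $\{P_n\}$ is an approximation of $P$ if*

**A1)** *$f_n\to f$ pointwise, and $\liminf f_n(x_n)\ge f(x)$ along every subsequence on which $x_n\rightharpoonup x$;*

**A2)** *every point of $K$ is a norm limit of points $y_n\in K_n$, and $K$ contains all weak limit points of sequences $x_n\in K_n$.*

*The approximation is coercive if, in addition,*

**A3)** *either $K$ and all $K_n$ lie in one ball, or $f$ and all $f_n$ are coercive and every sequence with $\limsup f_n(x_n)<\infty$ is bounded.*

These are the convergence and coercivity conditions of [1], Theorem 1. Its two further assumptions, that a solution of (1) lies in $K_n$ for large $n$ and that $\limsup f_n^*<\infty$, will not be needed.

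For $\alpha>0$ put

$$v_P(\alpha)=\min_x\{f(x)+\alpha\|x\|^2\mid x\in K\}.$$

The minimum exists because $f$ has a continuous affine minorant and $X$ is reflexive. We write $v=v_P$ and $v_n=v_{P_n}$. The following facts are standard (cf. [8]).

**Proposition 1.** *Let $\{P_n\}$ approximate $P$. Then $f_n(y_n)\to f(x)$ whenever $y_n\to x$ in norm, and $v_n(\alpha)\to v(\alpha)$ for every $\alpha>0$.*

*Proof.* The functional $\sup_nf_n$ is finite, convex and lower semicontinuous, hence continuous. So it is at most some $M$ on a closed ball with centre $x$ and radius $\eta>0$. On this ball convexity gives

$$f_n(y)\le f_n(x)+(M-f_n(x))\|y-x\|/\eta .$$

Together with A1) this proves the first statement. By A2) it follows that $\limsup v_n(\alpha)\le v(\alpha)$.

For $x=0$ the same inequality shows that the subgradients of the $f_n$ at $0$ are uniformly bounded. Thus $f_n(y)\ge-c(1+\|y\|)$ on $X$, with $c$ independent of $n$, and the minimizers defining $v_n(\alpha)$ form a bounded sequence. Applying A1) and A2) to its weakly convergent subsequences, we get $\liminf v_n(\alpha)\ge v(\alpha)$. ∎

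**Proposition 2.** *Let $(Y,d)$ be a pseudometric space, and let $\gamma:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. There are functions $r_n:Y^n\to[0,\infty)$ with the following property. Whenever $e_n=d(y_n,y)\to0$, the numbers $r_n=r_n(y_1,\dots,y_n)$ tend to zero and*

$$e_n\le r_n\le e_{n-1}+\gamma(e_{n-1})\quad\text{for infinitely many }n. \tag{3}$$

*Proof.* We maintain a finite ordered list. Each entry has a centre $a\in Y$, which may change, and a radius $\sigma>0$, which does not. Put $\tau(\sigma)=\min\{\sigma/2,\gamma(\sigma/2)\}$. Start with the empty list and $r_1=0$. Step $n\ge2$ is as follows.

(a) If $d(y_n,a)>\tau(\sigma)$ for some entry, take the first such entry. Move its centre to $y_n$, delete all later entries, and let $r_n$ be its radius.

(b) Otherwise let $r_n=d(y_n,y_{n-1})/2$. If $r_n>0$, append an entry with centre $y_n$ and radius $r_n$.

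After step $n$, every entry of the list satisfies

$$d(y_n,a)\le\tau(\sigma). \tag{4}$$

Since $\{y_n\}$ is a Cauchy sequence, each entry is moved only finitely often. For the same reason, for each $\varepsilon>0$ only finitely many entries of radius at least $\varepsilon$ are ever created. Hence $r_n\to0$.

Suppose first that $d(y_n,y_{n-1})=0$ for all large $n$. Then (4) shows that eventually only (b) is used. So $r_n=e_n=0$ for large $n$, and (3) holds.

In the remaining case there are infinitely many *permanent* entries, that is, entries that are never deleted. Indeed, suppose that the first $i-1$ places of the list are held by permanent entries. After their last move, an entry in place $i$ cannot be deleted. If that place is vacant, it is filled at the next step with $d(y_n,y_{n-1})>0$.

Take a permanent entry of radius $\sigma$. Let it be created at step $p_0$, and let $p_1<\dots<p_q$ be all the steps at which it is moved ($q\ge0$). Letting $n\to\infty$ in (4), we get $e_{p_q}\le\tau(\sigma)\le\sigma$. Let $j$ be the least index with $e_{p_j}\le\sigma$, and put $n=p_j$. Then $e_n\le\sigma=r_n$.

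If $j=0$, then $2\sigma=d(y_n,y_{n-1})\le\sigma+e_{n-1}$, so $r_n\le e_{n-1}$.

If $j>0$, then $e_{p_{j-1}}>\sigma$, and after step $n-1$ the centre is still $y_{p_{j-1}}$. By (4),

$$e_{n-1}>\sigma-\tau(\sigma)\ge\sigma/2 .$$

Therefore $r_n<e_{n-1}+\gamma(\sigma/2)\le e_{n-1}+\gamma(e_{n-1})$.

Thus each permanent entry supplies an index at which both inequalities in (3) hold. These indices are distinct, because a step creates or moves at most one entry. ∎

The term $\gamma$ may be arbitrarily small, but it cannot be omitted.

**Proposition 3.** *For arbitrary functions $r_n:R^n\to[0,\infty)$ there is a convergent real sequence for which $e_n\le r_n\le e_{n-1}$ holds for at most one $n\ge2$.*

*Proof.* Put $y_1=y_2=0$. Given $y_1,\dots,y_n$, consider the open interval

$$J_n=(y_{n-1}+r_n-2^{-n},\ y_n+r_n+2^{-n}).$$

Let $W_n$ be the open set of points that lie in at least two of $J_2,\dots,J_n$. Let $y_{n+1}$ be the least point of $[y_n,\infty)\setminus W_n$.

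By induction $[0,y_{n+1})\subset W_n$. Comparing lengths, we get $2y_{n+1}\le\sum_{m=2}^n|J_m|\le y_n+1$. So the nondecreasing sequence $\{y_n\}$ has a limit $y\le1$. Since $W_m$ is open and $y_n\notin W_m$ for $n>m$, the point $y$ lies in no $W_m$. Hence it lies in at most one $J_n$. But $y-y_n\le r_n\le y-y_{n-1}$ implies $y\in J_n$. ∎

**Definition 2.** *A block partition is a sequence of integer intervals $I_k=[n_k,n_{k+1})$ with $1=n_1<n_2<\cdots$. For $L\subset N$ we write $I_L=\bigcup_{k\in L}I_k$.*

In the positive results we use the following condition.

**E)** The norm is strictly convex, and $x_n\rightharpoonup x$ together with $\|x_n\|\to\|x\|$ implies $\|x_n-x\|\to0$.

It holds in Hilbert spaces and in $L^p$, $1<p<\infty$. By Troyanski's theorem [9], every reflexive space has an equivalent locally uniformly convex norm, and such a norm satisfies E). Under E) a nonempty $S$ has a unique element of least norm, denoted by $x^\dagger$.

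**Theorem 1.** *Let* E) *hold and let a block partition be given. There is a rule $\alpha_n=\alpha_n(P_1,\dots,P_n)>0$ such that, for every problem $P$ and every approximation of it, the points*

$$z_n=\arg\min_x\{f_n(x)+\alpha_n\|x\|^2\mid x\in K_n\}$$

*have the following properties:*

1) *all weak limit points of $\{z_n\}$ belong to $S$;*

2) *if the approximation is coercive, then $\{z_n\}$ is bounded and $f_n(z_n)\to f^*$;*

3) *if $S\ne\emptyset$, then there is an infinite $L\subset N$ such that $\|z_n-x^\dagger\|\to0$ as $n\to\infty$, $n\in I_L$.*

*Proof.* Define a pseudometric on problems by

$$d(P,Q)=\sup_{j\ge0}\ \min\{2^{-j},\,|v_P(2^{-j})-v_Q(2^{-j})|\}.$$

By Proposition 1, $d(P_n,P)\to0$. Apply Proposition 2, with any $\gamma$, to the sequence $\{P_{n_k}\}$. It gives numbers $r_k\to0$ for which the set $L=\{k\mid d(P_{n_k},P)\le r_k\}$ is infinite. For $n\in I_k$ put

$$s_n=r_k+d(P_n,P_{n_k})+1/n .$$

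Then $s_n$ depends only on $P_1,\dots,P_n$ and tends to zero, and $d(P_n,P)\le s_n$ for $n\in I_L$. Let $\alpha_n$ be the largest of the numbers $1,\frac12,\frac14,\dots$ that does not exceed $\sqrt{s_n}$.

Take $x\in K$ and $y_n\in K_n$ with $y_n\to x$. By Proposition 1,

$$f_n(z_n)\le f_n(y_n)+\alpha_n\|y_n\|^2\to f(x).$$

Hence $\limsup f_n(z_n)\le f^*$, and 1) follows from A1) and A2). Under A3) the sequence $\{z_n\}$ is bounded. Passing to weakly convergent subsequences then gives $\liminf f_n(z_n)\ge f^*$, which proves 2).

Now let $S\ne\emptyset$, $n\in I_L$ and $s_n<1/16$. Put $\beta=\alpha_n/2$. Then $\beta>\sqrt{s_n}/4>s_n$, so the definition of $d$ gives $|v_n-v|\le s_n$ at both $\beta$ and $2\beta$.

Let $w$ be the minimizer defining $v(\beta)$. Comparison with $x^\dagger$ shows that $\|w\|\le\|x^\dagger\|$. Using $z_n$ as a trial point for $v_n(\beta)$ and $w$ as a trial point for $v(2\beta)$, we obtain

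$$\beta\|z_n\|^2\le v_n(2\beta)-v_n(\beta)\le v(2\beta)-v(\beta)+2s_n\le\beta\|x^\dagger\|^2+2s_n .$$

Thus $\|z_n\|^2\le\|x^\dagger\|^2+8\sqrt{s_n}$. By 1), the only possible weak limit point along $I_L$ is $x^\dagger$. Therefore $z_n\rightharpoonup x^\dagger$ and $\|z_n\|\to\|x^\dagger\|$ along $I_L$, and E) gives 3). ∎

**Remark 1.** In a separable space, an enumeration of a dense set also has a subsequence converging to $x^\dagger$. The point of Theorem 1 is that 3) holds together with 1) and 2), which concern the whole sequence. Statements 1) and 3) need no coercivity: either (1) has no solution and $\|z_n\|\to\infty$, or a subsequence converges in norm to $x^\dagger$.

We now compare this with earlier work. Statements 1) and 2) are the conclusions of [1], and under A3) their proof also covers $\alpha_n=0$. For each *given* approximation of a solvable problem, a diagonal argument (see [8]) provides parameters for which $z_n\to x^\dagger$. Those parameters depend on the unknown speed of convergence. In Theorem 1 one rule serves all approximations, without the information on the perturbations used in [4–7].

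The proofs of Propositions 2 and 3 borrow from computability theory. A guess that is correct at infinitely many unrecognizable stages goes back to Dekker [10], and our list is a finite injury construction. The sequence in Proposition 3 imitates the construction of a random real as the leftmost point outside an effectively open set. Both techniques are described in [11]. One-sided error bounds that hold infinitely often are studied for individual left-computable numbers in [12]. We have not found the two-sided estimate (3), or Theorem 1, in the literature.

## 3. LOWER BOUNDS FOR ARBITRARY METHODS

**Definition 3.** *A method is a sequence of maps $(P_1,\dots,P_n)\mapsto z_n\in X$. It is consistent if, for every coercive approximation of every problem in $X$, the sequence $\{z_n\}$ is bounded and its weak limit points solve that problem. It is forgetful if $z_n$ depends only on $n$ and $P_{m(n)},\dots,P_n$, where $m(n)\le n$ is a fixed sequence tending to infinity.*

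No continuity or computability is required of these maps. The method of Theorem 1 is consistent. Solving (2) without a stabilizer, or with any fixed sequence $\alpha_n\to0$, is both consistent and forgetful.

In this section we fix a problem $P$ with $K$ bounded or $f$ coercive. Replacing $f$ by $\max\{f,f^*\}$ changes nothing on $K$, so we assume that $f\ge f^*$ on $X$. We measure ill-posedness by the finite number

$$\rho=\lim_{\varepsilon\downarrow0}\ \sup\{\operatorname{dist}(x,S)\mid x\in K,\ f(x)\le f^*+\varepsilon\}.$$

A problem with a unique solution is well-posed in the sense of Tikhonov exactly when $\rho=0$.

Call a coercive approximation *uniform* if $K_n=K$ and $f_n\to f$ uniformly on bounded sets. In that case the solutions $x_n^*$ of (2) form a minimizing sequence for (1), so

$$\limsup\operatorname{dist}(x_n^*,S)\le\rho. \tag{5}$$

For $x\in K$ and $\varepsilon>0$, let $Q(x,\varepsilon)$ be the problem of minimizing over $K$ the functional

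$$u\mapsto\max\{f(u),f(x)\}+\varepsilon\|u-x\|.$$

Its only solution is $x$. All these functionals majorize $f$, which ensures A3). Hence $\{Q(x_n,\varepsilon_n)\}$ is a uniform approximation

* of $P$, if $f(x_n)\to f^*$ and $\varepsilon_n\to0$;
* of $Q(x,\varepsilon)$, if $x_n\to x$ in norm and $\varepsilon_n\to\varepsilon>0$.

**Theorem 2.** *For the problem $P$ and any consistent method there is a block partition with the following property. For every infinite $L\subset N$ there are a uniform approximation of $P$ and numbers $\varepsilon_n\to0$ such that*

$$\operatorname{dist}(z_n,S)\ge\rho-\varepsilon_n\quad\text{for all }n\notin I_L .$$

*Proof.* Choose $x_k\in K$ with $f(x_k)\to f^*$ and $\operatorname{dist}(x_k,S)>\rho-1/k$. Put $Q_k=Q(x_k,1/k)$ and

$$U_k=\{u\mid\operatorname{dist}(u,S)>\rho-1/k\}.$$

Since $S$ is convex, $U_k$ is a weakly open neighbourhood of $x_k$.

Let $n_1=1$ and suppose that $n_k$ is defined. Consider all sequences of problems whose terms belong to $\{Q_1,\dots,Q_k\}$ and equal $Q_k$ from the index $n_k$ on. There are finitely many such sequences, and for each of them consistency gives $z_n\rightharpoonup x_k$. Choose $n_{k+1}>n_k$ so that, for all of them, $z_n\in U_k$ whenever $n\ge n_{k+1}$.

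Given $L$, let $k(n)$ be the largest $k\in L\cup\{1\}$ with $n_k\le n$, and put $P_n=Q_{k(n)}$. Since $k(n)\to\infty$, this is a uniform approximation of $P$. Let $n\notin I_L$ be so large that $k=k(n)\in L$. Then $n\ge n_{k+1}$, and $P_1,\dots,P_n$ is the beginning of one of the sequences considered at stage $k$. Hence $z_n\in U_{k(n)}$. ∎

**Remark 2.** Let $\rho>0$. By (5), the constant in Theorem 2 is exact. So no consistent method improves on unregularized solutions in the worst value of $\limsup\operatorname{dist}(z_n,S)$ over uniform approximations.

Theorems 1 and 2 also match in their sets of indices. Norm convergence can be guaranteed on infinitely many blocks of any prescribed partition, and for each method there is a partition in which any infinite set of blocks may be all that remains. For instance, $n_k=k!$ in Theorem 1 gives a subsequence of upper density one. A sparse $L$ in Theorem 2 shows that positive lower density cannot be guaranteed.

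Nor can a method always mark, as it proceeds, a subsequence converging in norm to a solution. Repeating the last marked point would be a consistent method contradicting Theorem 2.

The next result shows that the memory used in Theorem 1 is necessary.

**Theorem 3.** *Let $P$ have a unique solution $x^*$. For every consistent forgetful method there is a uniform approximation of $P$ such that*

$$\liminf\|z_n-x^*\|\ge\rho/2 .$$

*In the class of all reflexive spaces the constant $1/2$ cannot be increased.*

*Proof.* We may assume that $\rho>0$. We first construct a continuous minimizing path that stays away from $x^*$.

Take a minimizing sequence $x_k=x^*+u_k$ with $\|u_k\|\to\rho$. By uniqueness, $u_k\rightharpoonup0$. Choose $\varphi_k\in X^*$ of norm one with $\varphi_k(u_k)=\|u_k\|$. After passing to a subsequence, $\varphi_k\rightharpoonup\varphi$. For fixed $k$ and $l\to\infty$ we have $\varphi_k(u_l)\to0$ and $\varphi_l(u_k)\to\varphi(u_k)$. Also $\varphi(u_k)\to0$ as $k\to\infty$. So, after passing to a further subsequence,

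$$\varphi_k(u_{k+1})\to0,\qquad\varphi_{k+1}(u_k)\to0 .$$

Applying these two functionals, we get, uniformly in $s\in[0,1]$,

$$\|(1-s)u_k+su_{k+1}\|\ge\max\{1-s,s\}\rho-o(1).$$

Let $x(t)$, $t\ge1$, be the piecewise affine path with $x(k)=x_k$. By convexity it lies in $K$, and

$$\lim_{t\to\infty}f(x(t))=f^*,\qquad\liminf_{t\to\infty}\|x(t)-x^*\|\ge\rho/2. \tag{6}$$

Put $Q_t=Q(x(t),1/t)$. We claim that for every integer $j\ge2$ there is a positive integer $N_j$ with the following property. If $n\ge N_j$ and the numbers $t_{m(n)},\dots,t_n\in[1,j]$ differ pairwise by at most $1/N_j$, then the output for the data $Q_{t_{m(n)}},\dots,Q_{t_n}$ satisfies

$$\|z_n-x^*\|\ge\|x(t_n)-x^*\|-1/j. \tag{7}$$

Suppose not. Then for some $j$ there are strings $t_{m(n)},\dots,t_n$ violating (7), with $n\to\infty$ and with diameters tending to zero. Since $m(n)\to\infty$, we can select infinitely many of them that occupy disjoint intervals of indices and whose last terms converge to some $t\in[1,j]$. Assign the value $t$ to all other indices. The resulting sequence of problems is a uniform approximation of $Q_t$, so $z_n\rightharpoonup x(t)$ by consistency. Hence $\liminf\|z_n-x^*\|\ge\|x(t)-x^*\|$. This contradicts the failure of (7) at the ends of the selected strings, and the claim is proved.

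Now let $1=s_1<s_2<\cdots$ run through each interval $[j-1,j]$ in steps of length $1/N_j$, and put $j(i)=\lceil s_i\rceil$. Choose integers $1=p_1<p_2<\cdots$ such that, for $i\ge2$,

$$p_i\ge N_{j(i)}\qquad\text{and}\qquad m(n)\ge p_{i-1}\ \text{ for all }n\ge p_i .$$

Put $P_n=Q_{s_i}$ for $p_i\le n<p_{i+1}$. By (6) this is a uniform approximation of $P$. For $p_i\le n<p_{i+1}$, $i\ge2$, the method sees only the problems $Q_{s_{i-1}}$ and $Q_{s_i}$. So (7) applies with $j=j(i)$, and (6) gives the required bound.

For the last assertion take $X=\ell^p$, $1<p<\infty$, write $x=(\xi_i)$, and let

$$K=\Big\{x\ \Big|\ \xi_i\ge0,\ \sum\xi_i\le1\Big\},\qquad f(x)=\sum2^{-i}|\xi_i| .$$

Here $x^*=0$ and $\rho=1$. Let $z_n$ be the point of least norm on the segment $[x_{n-1}^*,x_n^*]$ joining chosen solutions of $P_{n-1}$ and $P_n$ (and $z_n=0$ if these do not exist). This method is forgetful, and it is consistent because solution sets are convex.

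For a uniform approximation, the polygon through the points $x_n^*$ lies in $K$ and tends to zero in each coordinate. The sets $\{x\in K\mid\xi_i>1/2\}$ are disjoint and relatively open. A tail of the polygon lying in their union would lie in one of them, which is impossible. So infinitely many segments contain a point with all coordinates at most $1/2$. Such a point has norm at most $2^{1/p-1}$. Thus $\liminf\|z_n\|\le2^{1/p-1}$, and this bound tends to $1/2$ as $p\to\infty$. ∎

Beer and Lucchetti [13] identified well-posedness as the condition for strong convergence of approximate minimizers of perturbed functionals. Theorems 2 and 3 concern arbitrary methods instead. The splicing of data in Theorem 2 is the familiar argument behind the veto [2] and behind the impossibility of universal convergence acceleration [14]. Here it is arranged to match Theorem 1. Splicing gives no control of $z_n$ just after the data change, and Theorem 1 exploits exactly these moments. The slowly traversed path in Theorem 3 hides the changes from a forgetful method.

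## 4. ERROR ESTIMATES UNDER UNIFORM PERTURBATIONS

Theorem 1 used only the left inequality in (3). The right one yields rates.

Let E) hold, and let $K_n=K$ be a fixed bounded set. Assume that the cost functionals are bounded on $K$ and that

$$\delta_n=\sup_{x\in K}|f_n(x)-f(x)|\to0 .$$

The classical residual method (see [15]) takes the point $z_n(r)$ of least norm in $\{x\in K\mid f_n(x)\le f_n^*+2r\}$. Its accuracy is described by

$$\omega(\delta)=\sup\{\|x-x^\dagger\|\mid x\in K,\ \|x\|\le\|x^\dagger\|,\ f(x)\le f^*+4\delta\}.$$

The function $\omega$ is nondecreasing. By weak compactness and E), $\omega(\delta)\to0$ as $\delta\to0$. Replacing $x$ by $x^\dagger+(x-x^\dagger)/t$ shows that $\omega(t\delta)\le t\omega(\delta)$ for $t\ge1$.

For every $r\ge0$ we have

$$f(z_n(r))\le f^*+2r+2\delta_n. \tag{8}$$

If $r\ge\delta_n$, then $f_n(x^\dagger)\le f_n^*+2r$, so $\|z_n(r)\|\le\|x^\dagger\|$ and

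$$\|z_n(r)-x^\dagger\|\le\omega(r). \tag{9}$$

Knowledge of $\delta_n$ would therefore give the bound $\omega(\delta_n)$. The rules below use neither $\delta_n$ nor $\omega$.

**Theorem 4.** *For each of the following two statements there is a rule $r_n=r_n(f_1,\dots,f_n)$ such that, for all $f$ and $f_n$ as above, the points $z_n=z_n(r_n)$ satisfy $f(z_n)\to f^*$ and the statement holds.*

1) *For infinitely many $n$,*

$$\|z_n-x^\dagger\|\le(1+\delta_{n-1})\,\omega(\delta_{n-1}).$$

2) *Whenever $0<\delta\le1/2$ and $\delta_n\le\delta$ for all $n\ge n_0$, there is an index $m\le n_0+\log_2(1/\delta)$ with*

$$\|z_m-x^\dagger\|\le8\,\omega(\delta).$$

*Proof.* Let $d$ be the uniform distance on $K$. For 1), use Proposition 2 with $\gamma(t)=t^2$, and apply (8) and (9).

For 2), keep centres $a_0,a_1,\dots$, all initially undefined. At step $n$ select the least $j$ such that $a_j$ is undefined or $d(f_n,a_j)>2^{-j}$. Set $a_j=f_n$ and $r_n=2^{1-j}$. Each $j$ is selected only finitely often. So $r_n\to0$, and $f(z_n)\to f^*$ by (8).

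Choose $k\ge0$ with $2^{-k-2}<\delta\le2^{-k-1}$. From step $n_0$ on, each $j\le k$ is selected at most once. Hence at some step $n$ with $n_0\le n\le n_0+k+1$ the selected $j$ exceeds $k$. At that moment $a_k=f_m$ for some $m<n$, with $r_m=2^{1-k}$ and $d(f_n,f_m)\le2^{-k}$. Thus

$$\delta_m\le2^{-k}+\delta\le r_m<8\delta,$$

and (9) gives the estimate. Finally, $m\le n_0+k\le n_0+\log_2(1/\delta)$. ∎

**Remark 3.** Let $A$ be a bounded linear operator between Hilbert spaces, and let $f(x)=\|A(x-x^\dagger)\|$, where $x^\dagger=(A^*A)^\mu w\in K$ and $0<\mu\le1/2$. For $h=x-x^\dagger$ with $\|x\|\le\|x^\dagger\|$, the interpolation inequality gives

$$\|h\|^2\le2|\langle x^\dagger,h\rangle|\le2\|w\|\,\|Ah\|^{2\mu}\|h\|^{1-2\mu}.$$

So $\omega(\delta)=O(\delta^{2\mu/(2\mu+1)})$, the usual optimal order for a known noise level. If moreover $\delta_n=O(n^{-a})$ with $a>0$, then statement 2) gives

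$$\min_{m\le n}\|z_m-x^\dagger\|=O(n^{-2a\mu/(2\mu+1)}),$$

although the rule knows neither $a$ nor $\mu$.

The delay in statement 1) cannot be removed by any method, even at the price of an arbitrary prescribed loss in the estimate.

**Theorem 5.** *Let $K$ be the closed unit ball of $\ell^2$, and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\psi(t)\to0$ as $t\to0$. For every method, consistent or not, there are Lipschitz convex functionals $f,f_n$ with $\delta_n\to0$ such that* (1) *has a unique solution and*

$$\|z_n-x^\dagger\|>\psi(\omega(\delta_n))\quad\text{for all }n.$$

*Proof.* Put $b_1=1/2$. Choose successively $0<b_{k+1}\le b_k^2$ so small that the ratios $q_k=b_{k+1}/b_k$ satisfy $\psi(5\sqrt{q_k})<b_k/2$. Note that $q_{k+1}\le b_{k+1}\le q_k$.

We define $\theta_n\in\{0,1\}$ by induction. For $x=(\xi_k)$ let

$$f_n(x)=\sum_{k<n}b_{k+1}|\xi_k-\theta_kb_k|+b_{n+1}|\xi_n-b_n| .$$

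The method produces $z_n$ from $f_1,\dots,f_n$. Put $\theta_n=0$ if the $n$th coordinate of $z_n$ is at least $b_n/2$, and $\theta_n=1$ otherwise. Finally, let

$$f(x)=\sum_{k=1}^\infty b_{k+1}|\xi_k-\theta_kb_k| .$$

The unique solution is $x^\dagger=(\theta_kb_k)\in K$, and $f^*=0$. By construction $\|z_n-x^\dagger\|\ge b_n/2$.

Fix $n$. Put $m=n$ if $\theta_n=1$, and $m=n-1$ if $\theta_n=0$. Since $|\xi_k-\theta_kb_k|\le2$ on $K$,

$$\delta_n\le(1-\theta_n)b_nb_{n+1}+4b_{n+2}\le4b_{m+2}.$$

If $\|x\|\le\|x^\dagger\|$ and $f(x)\le4\delta_n$, then

$$\begin{aligned}\|x-x^\dagger\|^2&\le2\langle x^\dagger,x^\dagger-x\rangle\le\sum_{k\le m}|\xi_k-\theta_kb_k|+4\sum_{k>n}b_k\\&\le\frac{f(x)}{b_{m+1}}+8b_{n+1}\le16q_{m+1}+8b_{n+1}\le24q_n .\end{aligned}$$

Hence $\omega(\delta_n)\le5\sqrt{q_n}$, and $\psi(\omega(\delta_n))<b_n/2\le\|z_n-x^\dagger\|$. ∎

Harrach, Jahn and Potthast [7] also obtain optimal orders by estimating the error from a sequence of data. Their data are averages of independent, identically distributed, unbiased measurements of finite variance, and their conclusions concern the whole sequence of solutions. Theorem 4 allows arbitrary uniform perturbations and concerns selected indices. Theorems 2 and 5 show that in this generality both the passage to a subsequence and the delay are unavoidable.
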